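# Nearly sharp worst-case bounds for unpreconditioned GMRES in semismooth Newton methods for elliptic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the number of unpreconditioned GMRES steps in an inexact semismooth Newton method for box-constrained elliptic optimal control on the unit square. The optimality system is discretized by five-point differences with mesh size $1/n$, and the control cost is $\alpha\le1$. If the reaction coefficients of the linearization are bounded and nonnegative, then $O\big(n(\alpha^{-1/4}+\sqrt{\log(1/\eta)})\big)$ steps reduce the linear residual by a factor $\eta$, for every active set. For $\eta\le1/2$ and $n$ larger than a fixed polynomial in $1/\alpha$ and $\log(1/\eta)$, linear-quadratic examples attain this bound up to a power of $\log(2/\alpha)$. The lower bound holds in every norm. It also applies to the total work of the Newton method, for all forcing terms, restarts and line searches that keep the residual at or below its initial value. Without constraints, the linear-quadratic problem needs only $O\big(n\alpha^{1/4}\log(2/(\alpha\eta))\big)$ steps when $\alpha\ge n^{-4}$. In the worst case, box constraints therefore reverse the effect of a small control cost.

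**Keywords:** Optimal control; Inexact semismooth Newton method; GMRES; Worst-case complexity; Lower bounds

## 1. Introduction

Let $\Omega=(0,1)^2$ and $0<\alpha\le 1$. We consider the problem

$$\min_u\ \tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2 \tag{1.1}$$

subject to

$$-\Delta y+S(y)=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad u_a\le u\le u_b. \tag{1.2}$$

Here $S\in C^2(\mathbb R)$ is nondecreasing, and the data $f,y_d$ and the bounds $u_a,u_b\in L^\infty(\Omega)$ are given.

Semismooth Newton methods are standard solvers for such problems [2]. Much is known about their outer iteration, including mesh independence [3], globalization [4], and settings in which mesh independence is lost [5]. Work on the inner iteration has concentrated on preconditioning [6, 7].

Chen and Chen [1] recently proposed the method ISSNG-L, which combines a nonmonotone line search with inexact solves by GMRES [8]. No preconditioner is specified. In [1, Remark 3.1], the Krylov dimension is treated as a constant. This gives $O(n^2)$ operations per Newton step on an $n\times n$ grid, against $O(n^3)$ for a direct solver. We ask how large the Krylov dimension has to be, and how much other forcing terms, norms or line searches could save.

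Existing theory does not settle this. One matrix-vector product moves information by one grid cell, which suggests about $n$ steps but says nothing about $\alpha$ or the tolerance. The bound of [9] requires a definite symmetric part, which fails for $\alpha<1/(1+4\pi^2)$ even when $S=0$ and no constraint is active. Eigenvalues alone give no upper bound for a nonnormal matrix [10].

The closest results known to us concern other equations. Beckermann and Kuijlaars [11] describe the superlinear convergence of conjugate gradients for the five-point Poisson matrix, and our term $\sqrt{\log(1/\eta)}$ reflects the same effect. Marchand, Galkowski, Spence and Spence [12] prove frequency-explicit upper bounds for Helmholtz problems, under assumptions on the eigenvalue distribution. Our upper bound shares with theirs the device of removing outlying eigenvalues [13]. Controlling the resolvent by a determinant is also a known technique; see [14].

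This paper contributes three results.

1. For bounded nonnegative reaction coefficients (Assumption 2.1) and any active set, GMRES reaches the forcing term $\eta$ within $Cn(\alpha^{-1/4}+\sqrt{\log(1/\eta)})$ steps. For $S=0$, no constraints and $\alpha\ge n^{-4}$, already $Cn\alpha^{1/4}\log(2/(\alpha\eta))$ steps suffice.
2. For $S=0$, $\eta\le1/2$ and $n\ge C(\alpha^{-1}+\log(1/\eta))^C$, we construct an active set for which, in any given norm, some right-hand side requires at least
$$c\,n\left(\frac{\alpha^{-1/4}}{\log^{16}(2/\alpha)}+\sqrt{\log(1/\eta)}\right) \tag{1.3}$$
steps. This is the main result.
3. Under the same conditions, (1.3) is a worst-case lower bound on the total number of Krylov steps that ISSNG-L needs to reduce the nonlinear residual by the factor $\eta$. The same holds for all variants described in Section 3.

Section 2 introduces the Newton matrix, and Section 3 defines the methods and the iteration count. Section 4 proves the upper bounds and prepares the lower bounds. Section 5 constructs the examples.

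## 2. Optimality system and the discrete Newton matrix

Throughout, $n\ge8$, $h=1/n$ and
$$\omega=\alpha^{-1/2}.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. Arithmetic is exact.

The matrix $A_1=n^2\operatorname{tridiag}(-1,2,-1)$ of order $n-1$ has eigenvalues $\lambda_l=4n^2\sin^2\frac{l\pi}{2n}$. They satisfy

$$4l^2\le\lambda_l\le\pi^2l^2,\qquad \lambda_{l+1}-\lambda_l\ge4. \tag{2.1}$$

The five-point matrix is $A=I\otimes A_1+A_1\otimes I$. By (2.1), it has at most $t$ eigenvalues in $[0,t]$, so its $j$th smallest eigenvalue is at least $j$.

Let $\Phi$ be the pointwise projection onto $[u_a,u_b]$, and let $z=(y,p)$ collect the state and the adjoint. The discrete optimality system and Newton matrix of [1] are

$$F(z)=\begin{bmatrix}Ay+S(y)-\Phi(p/\alpha)-f\\ Ap+S'(y)p+y-y_d\end{bmatrix}=0,\qquad G(z)=\begin{bmatrix}A+D_1&-\omega^2\chi\\ D_2&A+D_1\end{bmatrix}.$$

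Here $D_1=\operatorname{diag}S'(y)$ and $D_2=\operatorname{diag}(1+S''(y)p)$. The diagonal matrix $\chi$ has entry $1$ where $u_a<p/\alpha<u_b$, and entry $0$ on the remaining nodes, which form the active set.

**Assumption 2.1.** There is $\gamma\ge1$ such that $0\le D_1\le\gamma I$ and $0\le D_2\le\gamma I$.

Our examples have $S=0$, so the assumption holds with $\gamma=1$. They use *stripe patterns*, meaning that $\chi$ depends only on the first grid index. We then write $G_\chi$ for the Newton matrix, and

$$G^{(1)}_\chi=\begin{bmatrix}A_1&-\omega^2\chi\\ I&A_1\end{bmatrix}$$

for its one-dimensional counterpart. If $\nu$ is an eigenvalue of $G_\chi^{(1)}$, separation of variables shows that $\nu+\lambda_l$ is an eigenvalue of $G_\chi$ for $1\le l\le n-1$.

## 3. Inexact Newton-Krylov methods and their iteration count

**Algorithm 1.** Given $z_0$, repeat for $k=0,1,\dots$:

1. Choose $m_k\ge1$ and $d_k\in\operatorname{span}\{G(z_k)^jF(z_k):0\le j<m_k\}$.
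2. Choose $\delta_k\in\mathbb R$ such that $z_{k+1}=z_k+\delta_kd_k$ satisfies $\|F(z_{k+1})\|\le\|F(z_0)\|$.

The number of Krylov steps used to compute $z_k$ is $m_0+\dots+m_{k-1}$.

Step 1 covers GMRES started from zero, with any forcing terms and restarts. Step 2 covers the line search of [1], which accepts a step only if the merit value does not exceed the largest earlier one. Thus ISSNG-L is an instance of Algorithm 1.

**Definition 3.1.** Let $\mathcal P_m$ be the set of real polynomials of degree at most $m$ with $P(0)=1$. For a given norm on real vectors, put

$$\psi_m(G)=\sup_{\|r\|\le1}\ \min_{P\in\mathcal P_m}\|P(G)r\|,\qquad m(G,\eta)=\min\{m:\psi_m(G)\le\eta\}.$$

In the Euclidean or discrete $L^2$ norm, $\psi_m$ is the worst-case GMRES residual [15].

**Lemma 3.1.** If $\psi_m(G)\ge e^{-H}$ with $H\ge1$, then $m(G,1/2)\ge m/(3H)$.

*Proof.* Restarting gives $\psi_{kj}\le\psi_j^k$. Take $j=m(G,1/2)$ and $k=\lceil2H\rceil\le3H$. Then $\psi_{kj}\le2^{-k}<e^{-H}$, so $kj>m$. ∎

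We use Ball's plank theorem [16] in the following form. If $\varphi_i$ are finitely many unit functionals on a real normed space, and $w_i>0$ satisfy $\sum w_i<1$, then some $r$ with $\|r\|\le1$ has $|\varphi_i(r)|\ge w_i$ for all $i$.

**Lemma 3.2.** Let $\nu_1,\dots,\nu_Q$ be eigenvalues of $G^{(1)}_\chi$. For every norm and every $m$, there is $P\in\mathcal P_m$ with

$$|P(\nu_q+\lambda_l)|\le Q\lambda_l\,\psi_m(G_\chi)\qquad\text{for all }q,l.$$

*Proof.* Let $\varphi_{ql}$ be the complex functional given by a left eigenvector of $G_\chi$ for $\nu_q+\lambda_l$. Scale it so that its maximum modulus on the real unit ball is $1$ and the value $1$ is attained. Then $\operatorname{Re}\varphi_{ql}$ is a unit functional.

By (2.1), $\sum_{q,l}1/(Q\lambda_l)<1$. Hence some $r$ with $\|r\|\le1$ has $|\varphi_{ql}(r)|\ge1/(Q\lambda_l)$ for all $q,l$. The optimal polynomial for this $r$ satisfies

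$$|P(\nu_q+\lambda_l)|\,|\varphi_{ql}(r)|=|\varphi_{ql}(P(G_\chi)r)|\le\psi_m(G_\chi).\qquad∎$$

## 4. Complexity analysis

We first record two classical estimates and derive the upper bounds from them. We then prove four lemmas that are needed for the examples.

**Lemma 4.1.** Let $\Lambda>0$ and write $\mu=\Lambda\sin^2(\theta/2)$. For an integer $s\ge1$, the Fejér kernel

$$E_s(\mu)=\frac{\sin^2(s\theta/2)}{s^2\sin^2(\theta/2)}$$

belongs to $\mathcal P_{s-1}$. If $\operatorname{dist}(\mu,[0,\Lambda])\le d$, then

$$|\operatorname{Im}\theta|\le2\sqrt{d/\Lambda},\qquad |E_s(\mu)|\le e^{2s\sqrt{d/\Lambda}}\min\Big\{1,\frac{\Lambda}{s^2|\mu|}\Big\}.$$

*Proof.* The function $\cos s\theta$ is a polynomial of degree $s$ in $\mu$, which gives $E_s\in\mathcal P_{s-1}$. The first estimate follows from
$$\cosh\operatorname{Im}\theta=(|\mu|+|\mu-\Lambda|)/\Lambda\le1+2d/\Lambda .$$
For the second, both $\sin(s\theta/2)$ and $\sin(s\theta/2)/(s\sin(\theta/2))$ have modulus at most $e^{s|\operatorname{Im}\theta|/2}$, the latter because it is an average of $s$ exponentials. ∎

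**Lemma 4.2.** Let $\phi$ be holomorphic near the disc $|\mu|\le9R$, with $\phi(0)=1$ and $|\phi|\le e^H$ on that disc. Let $a_1,\dots,a_N$ be its zeros in $|\mu|\le3R$, with multiplicity. Put $Z(\mu)=\prod_j(1-\mu/a_j)$ and $g=\phi/Z$. Then

$$N\le2H,\qquad \big|\log|g|\big|\le4H\ \text{ for }|\mu|\le2R,\qquad \big|\nabla\log|g|\big|\le CH/R\ \text{ for }|\mu|\le R.$$

*Proof.* On $|\mu|=9R$ we have $|Z|\ge2^N$, so $|g|\le2^{-N}e^H$ on the whole disc. Since $g(0)=1$, this bounds $N$. The function $H-\log|g|$ is nonnegative and harmonic in $|\mu|<3R$, and equals $H$ at the origin. Harnack's inequality and the interior gradient estimate give the other claims. ∎

**Theorem 4.1** (upper bound). Under Assumption 2.1, for every active set and every $\eta\in(0,1)$, in the Euclidean norm,

$$m(G,\eta)\le C_\gamma\,n\Big(\alpha^{-1/4}+\sqrt{\log(1/\eta)}\Big),$$

where $C_\gamma$ depends only on $\gamma$.

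*Proof.* Put $B=A+D_1$, $\Lambda=8n^2+\gamma$, $b=\gamma\omega$ and $R=200b+\log(1/\eta)$. Conjugation by $\operatorname{diag}(I,\omega I)$ turns $G$ into

$$\hat G=\begin{bmatrix}B&-\omega\chi\\ \omega D_2&B\end{bmatrix},$$

whose off-diagonal part has norm at most $b$. It suffices to find $P$ of degree at most $C\sqrt{\Lambda R}$ with $P(0)=1$ and $\|P(\hat G)\|\le e^{-R}$, because then $\|P(G)\|\le\omega e^{-R}\le\eta$.

A product of two positive semidefinite matrices has nonnegative eigenvalues. Therefore

$$\det\hat G=(\det B)^2\det(I+\omega^2B^{-1}D_2B^{-1}\chi)\ge(\det B)^2>0. \tag{4.1}$$

If $R>\Lambda$, the normalized characteristic polynomial will do. Assume from now on that $R\le\Lambda$.

*Step 1: removal of the small eigenvalues.* Let $B'$ arise from $B$ by raising all eigenvalues below $12R$ to $12R$. Let $G'$ be $\hat G$ with $B'$ in place of $B$. For $|\mu|\le9R$ we have $\|(G'-\mu)^{-1}\|\le1/(2R)$, and

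$$\hat G-\mu=(I-Y(\mu))(G'-\mu),\qquad Y(\mu)=(G'-\hat G)(G'-\mu)^{-1}.$$

The matrix $Y$ has norm at most $6$ and rank at most $24R$. So all singular values of $I-Y$ are at most $7$, and at most $24R$ of them exceed $1$. This bounds the determinant and the adjugate of $I-Y$. With $\Delta(\mu)=\det(I-Y(\mu))$, we obtain

$$|\Delta(\mu)|\le7^{24R},\qquad\|\Delta(\mu)(\hat G-\mu)^{-1}\|\le7^{24R},$$

and the second function is holomorphic in the disc.

The $j$th smallest eigenvalue of $B$ is at least $j$. Hence

$$\frac{\det B}{\det B'}\ge\prod_{j\le12R}\frac j{12R}\ge e^{-12R},$$
$$\omega^2\operatorname{tr}(B'^{-1}D_2B'^{-1}\chi)\le\gamma\omega^2\sum_j\max\{j,12R\}^{-2}\le R.$$

The identity in (4.1), applied to $G'$, gives $\det G'\le(\det B')^2e^R$. Thus $\Delta(0)\ge e^{-25R}$.

Apply Lemma 4.2 to $\Delta/\Delta(0)$. It yields a real polynomial $Z$ of degree $N\le CR$ such that $Z(\mu)$ and $Z(\mu)(\hat G-\mu)^{-1}$ are holomorphic and bounded by $e^{CR}$ on $|\mu|\le2R$. The maximum principle for $Z(\mu)/\mu^N$ then gives $|Z(\mu)|\le e^{CR}(|\mu|/R)^N$ for $|\mu|\ge R$.

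*Step 2: damping of the remaining spectrum.* Let $\mathcal C$ be the boundary of the rectangle
$$R\le\operatorname{Re}\mu\le\Lambda+2b,\qquad |\operatorname{Im}\mu|\le2b.$$
All eigenvalues of $\hat G$ lie within distance $b$ of $[0,\Lambda]$. Those not enclosed by $\mathcal C$ lie in $|\mu|<2R$, so they are removable singularities of $Z(\mu)(\hat G-\mu)^{-1}$. The left side of $\mathcal C$ also lies in $|\mu|<2R$. On the other three sides the resolvent has norm at most $1/b$.

Take $s=\lceil3\sqrt{\Lambda/R}\rceil$. Lemma 4.1 with $d=3b$ gives $|E_s(\mu)|\le R/(e|\mu|)$ on $\mathcal C$. For $P=ZE_s^k$ with $k\ge N+2$, Cauchy's formula yields

$$\|P(\hat G)\|\le e^{CR-k}\int_{\mathcal C}\frac{R^2}{|\mu|^2}\,|d\mu|\le CR\,e^{CR-k}.$$

This is at most $e^{-R}$ for some $k\le CR$. The degree of $P$ is at most $N+ks\le C\sqrt{\Lambda R}$. ∎

**Theorem 4.2** (no active constraints). Let $S=0$, $\chi=I$ and $n^{-4}\le\alpha\le1$. Then, for $\eta\in(0,1)$ and in the Euclidean norm,

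$$m(G,\eta)\le C\,n\,\alpha^{1/4}\log\frac2{\alpha\eta}.$$

*Proof.* Now $\hat G$ is normal, with eigenvalues $\lambda\pm i\omega$, where $0\le\lambda\le\Lambda:=8n^2$. The function $\phi(\mu)=(1+e^{-\pi\mu/\omega})/2$ equals $1$ at the origin and takes values in $[0,1/2]$ on the spectrum.

In the variable of Lemma 4.1, the spectrum lies in $|\operatorname{Im}\theta|\le a:=2\sqrt{\omega/\Lambda}\le1$. With $x=\pi\Lambda/(2\omega)$, write
$$e^{-\pi\mu/\omega}=e^{-x(1-\cos\theta)}=\sum_{j\in\mathbb Z}c_je^{ij\theta}.$$
Here $c_j=c_{-j}\ge0$, and therefore

$$\sum_{|j|>s}c_je^{|j|a}\le2e^{-sa}e^{x(\cosh2a-1)}\le Ce^{-sa}.$$

So a real polynomial of degree at most $C/a$ approximates $\phi$ within $1/10$ at the origin and on the spectrum. After normalization at the origin, it is bounded by $2/3$ on the spectrum. Take its $k$th power, with $k$ the least integer such that $\omega(2/3)^k\le\eta$. ∎

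The next two lemmas produce eigenvalues of stripe matrices.

**Lemma 4.3.** Let $M,M'$ be holomorphic families of matrices or bounded operators near a closed disc $\mathbb D$. Suppose that $M$ is not invertible at some point of $\mathbb D$, that $\|M^{-1}\|\le Y$ on $\partial\mathbb D$, and that $\|M-M'\|\le1/(3Y)$ on $\mathbb D$. Then $\|M'^{-1}\|\le3Y/2$ on $\partial\mathbb D$, and $M'$ is not invertible at some point of $\mathbb D$.

*Proof.* The bound follows from a Neumann series. If $M'$ were invertible throughout $\mathbb D$, the maximum principle would extend the bound to $\mathbb D$. A second Neumann series would then make $M$ invertible throughout $\mathbb D$. ∎

With a measurable profile $V:(0,1)\to[0,\omega]$ we associate the operator

$$\mathcal G_V=\begin{bmatrix}-d^2/dx^2&-V^2\\1&-d^2/dx^2\end{bmatrix}$$

on $L^2(0,1)^2$, with Dirichlet conditions. We also associate with $V$ the stripe pattern

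$$\chi_j=\lfloor b_j\rfloor-\lfloor b_{j-1}\rfloor\in\{0,1\},\qquad b_j=\frac n{\omega^2}\int_0^{jh}V^2\,dx. \tag{4.2}$$

Its inactive grid lines have local density $V^2/\omega^2$.

**Lemma 4.4.** Let $X\ge\omega$ and $Y\ge1$. Suppose that a closed disc $\mathbb D\subset\{|\mu|\le X\}$ contains an eigenvalue of $\mathcal G_V$, and that $\|(\mathcal G_V-\mu)^{-1}\|\le Y$ on $\partial\mathbb D$. If $n\ge CX^6Y$, then $\mathbb D$ contains an eigenvalue of $G^{(1)}_\chi$.

*Proof.* Let $\Gamma:H^{-1}(0,1)\to H_0^1(0,1)$ be the inverse of $-d^2/dx^2$. For finite measures $\sigma,w$, consider the following operator on $H^1_0(0,1)^2$:

$$(y,p)\mapsto\big(\Gamma(\mu y\sigma+pw),\ \Gamma((\mu p-y)\sigma)\big).$$

Call it $\mathcal K(\mu)$ when $\sigma=dx$ and $w=V^2dx$. Call it $\mathcal K_h(\mu)$ when $\sigma$ and $w$ consist of point masses $h$ and $\omega^2h\chi_j$ at the interior nodes $jh$.

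We have $\mathcal K=\Gamma\mathcal N$, where $\mathcal N=\begin{bmatrix}\mu&V^2\\-1&\mu\end{bmatrix}$ has $L^2$ operator norm at most $CX^2$. Thus $I-\mathcal K$ has a kernel at the given eigenvalue. On $\partial\mathbb D$,
$$(I-\mathcal K)^{-1}=I+(\mathcal G_V-\mu)^{-1}\mathcal N.$$
Since $u=(\mathcal G_V-\mu)^{-1}\mathcal Ng$ satisfies $u=\Gamma\mathcal N(u+g)$, this inverse has norm at most $CX^4Y$ on $H_0^1(0,1)^2$.

By (4.2), the distribution functions of corresponding measures differ by at most $2\omega^2h$. Integration by parts gives $\|\mathcal K-\mathcal K_h\|\le CX^2h$. By Lemma 4.3, $I-\mathcal K_h(\mu)$ is not invertible for some $\mu\in\mathbb D$.

As $\mathcal K_h$ has finite rank, there is a nonzero fixed point. It is piecewise linear, and the jumps of its derivatives give $A_1y=\mu y+\omega^2\chi p$ and $A_1p=\mu p-y$ for its nodal values. ∎

The last two lemmas bound a polynomial that is small at many eigenvalues.

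**Lemma 4.5.** Let $\tau\ge4$ and $2\le X\le n^2$. Let $\nu_1,\dots,\nu_\tau$ satisfy $|\nu_q|\le X$ and $|\operatorname{Im}(\nu_q-\nu_{q'})|\ge X^{-6}$ for $q\ne q'$. If $\deg P\le\tau n/2$ and $|P(\nu_q+\lambda_l)|\le\lambda_l$ for all $q,l$, then

$$|P(\mu_0)|\le e^{C\tau\sqrt X}\qquad\text{for }|\mu_0|\le X.$$

*Proof.* Use Lemma 4.1 with $\Lambda=4n^2$. The polynomial $U(\mu)=\sin(n\theta)/(n\sin\theta)$ has degree $n-1$ and zeros $\lambda_l$. It is an average of exponentials, so $|U(\mu)|\le e^{\sqrt{|\mu|}}$. Moreover,
$$|\sin n\theta|\ge n\sinh|\operatorname{Im}\theta|,\qquad|\operatorname{Im}\mu|\le2n^2|\sin\theta|\sinh|\operatorname{Im}\theta|,$$
and $n^2\sin^2\theta=\mu(1-\mu/\Lambda)$. Together these give

$$|U(\mu)|\ge\frac{|\operatorname{Im}\mu|}{2|\mu|\,|1-\mu/\Lambda|},\qquad\text{and in the limit}\qquad|U'(\lambda_l)|\ge\frac1{2\lambda_l}.$$

Put $W(\mu)=\prod_qU(\mu-\nu_q)$. Its zeros $\zeta=\nu_q+\lambda_l$ are simple. Since $\lambda_l+2X\le X\lambda_l$, they satisfy

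$$|W'(\zeta)|\ge(4X^7\lambda_l)^{-\tau}.$$

Let $E=E_s$ with $s=\lceil n/4\rceil$. Lemma 4.1, applied separately for $\lambda_l\le4X$ and $\lambda_l>4X$, gives $|E(\zeta-\mu_0)|\le e^{C\sqrt X}/\lambda_l$.

The polynomial $P(\mu)E(\mu-\mu_0)^{\tau+2}$ has degree less than $7\tau n/8\le\deg W$. Lagrange interpolation therefore yields

$$P(\mu_0)=\sum_\zeta\frac{P(\zeta)E(\zeta-\mu_0)^{\tau+2}}{W'(\zeta)}\cdot\frac{W(\mu_0)}{\mu_0-\zeta}.$$

The last quotient is at most $\max_{|\mu-\mu_0|\le2}|W(\mu)|\le e^{C\tau\sqrt X}$ in modulus. This is clear if $|\mu_0-\zeta|\ge1$, and follows from the maximum principle otherwise. So each term is at most $e^{C\tau\sqrt X}/\lambda_l$. Summing with (2.1) proves the claim. ∎

**Lemma 4.6.** Let $\omega$ be sufficiently large, $K=\log\omega$ and $\varepsilon=K^{-3}$. Let $P$ be a real polynomial such that:

(i) $\log|P(\mu)|\le\omega K^{-15}$ for $|\mu|\le\omega$;

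(ii) for each $t\in[K^{14},10^{-4}\omega]$, the disc $|\mu-it|\le2\varepsilon t$ contains at least $K^{-8}t$ points, at mutual distances at least $1/\omega$, where $|P|\le1$.

Then $|P(0)|\le\omega$.

*Proof.* Suppose that $|P(0)|>\omega$. Put $L(t)=\max_{|\mu|\le t}\log|P(\mu)|$ and $T=K^{-14}$. Then $L(K^{15})>TK^{15}$, while $L(\omega)\le T\omega/K$. Let $\rho$ be the largest $t\in[K^{15},\omega]$ with $L(t)\ge Tt$. It follows that

$$\rho\le\omega/K,\qquad L(\rho)=T\rho,\qquad L(t)\le T\max\{t,\rho\}\quad\text{for }t\le\omega. \tag{4.3}$$

*Step 1: $P$ is small on average on the imaginary axis.* Let $\rho/K\le a\le10^{-4}\omega/2$. By (4.3), Lemma 4.2 applies to $P/P(0)$ with $R=3a$ and
$$H=27T\max\{a,\rho\}\le27K^{-13}a.$$
It gives $N\le2H<K^{-8}a$ zeros $a_j$.

Let $t\in[a,2a]$. Each zero is closer than $1/(2\omega)$ to at most one of the points in (ii). Hence there is $\zeta$ with $|\zeta-it|\le4\varepsilon a$, $|P(\zeta)|\le1$, and $|\zeta-a_j|\ge1/(2\omega)$ for all $j$. Comparing $P(it)$ with $P(\zeta)$ gives

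$$\log|P(it)|\le C\varepsilon H+\sum_{j=1}^N\log\frac{|it-a_j|}{|\zeta-a_j|}.$$

The $j$th term is at most $2K$ if $|it-a_j|\le8\varepsilon a$, and at most $8\varepsilon a/|it-a_j|$ otherwise. The integral of this majorant over $[a,2a]$ is at most $C\varepsilon Ka$. Thus

$$\int_a^{2a}\frac{\log^+|P(it)|}{\rho^2+t^2}\,dt\le\frac{C\varepsilon KaH}{\rho^2+a^2}\le C\varepsilon KT.$$

At most $2K$ such dyadic intervals cover $[\rho/K,R_1]$, for a suitable $R_1\in[10^{-4}\omega/2,10^{-4}\omega]$. By (4.3), the interval $[0,\rho/K]$ contributes at most $T/K$. Since $P$ is real,

$$\int_{-R_1}^{R_1}\frac{\log^+|P(it)|}{\rho^2+t^2}\,dt\le\frac{CT}K. \tag{4.4}$$

*Step 2: passage to the disc.* The imaginary axis divides $|\mu|<R_1$ into two half-discs. In each of them, the harmonic measure of the semicircle at $\mu$ is at most $C|\mu|/R_1$. Since $\log^+|P|$ is subharmonic, for $\operatorname{Re}\mu\ne0$ we have

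$$\log^+|P(\mu)|\le\frac{C|\mu|}{R_1}L(R_1)+\frac1\pi\int_{-R_1}^{R_1}\frac{|\operatorname{Re}\mu|}{|\mu-it|^2}\log^+|P(it)|\,dt.$$

Take area averages over $|\mu|\le2\rho$. The average of the left side is at least $L(\rho)/4$, by subharmonicity. The average of the kernel is at most $C\rho/(\rho^2+t^2)$. Now (i) and (4.4) give $T\rho=L(\rho)\le CT\rho/K$, which is false for large $\omega$. ∎

## 5. Worst-case examples

Both examples have $S=0$ and use the pattern (4.2). Example 1 gives the dependence on the forcing term, and Example 2 gives the dependence on $\alpha$.

### 5.1. Example 1

Let $\tau$ be a large integer, $\beta=\tau^{-7}$ and $V(x)=\beta x$. This weak profile gives the first $\tau$ eigenvalue pairs distinct imaginary parts.

**Theorem 5.1** (forcing term). Let $\alpha\in(0,1]$, $\eta\in(0,1/2]$ and $n\ge C(\alpha^{-1}+\log(1/\eta))^C$. There is a stripe pattern such that, in every norm,

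$$m(G_\chi,\eta)\ge c\,n\sqrt{\log(1/\eta)}.$$

*Proof.* Conjugation by $\operatorname{diag}(1,\beta)$ turns $\mathcal G_V$ into $-d^2/dx^2+\beta\begin{bmatrix}0&-x^2\\1&0\end{bmatrix}$. For $1\le q\le\tau$ put

$$c_q=\int_0^12x^2\sin^2(q\pi x)\,dx=\frac13-\frac1{2\pi^2q^2}.$$

Let $\mathbb D_q$ be the disc with centre $\pi^2q^2+i\beta\sqrt{c_q}$ and radius $\beta^{3/2}$.

For $\mu\in\mathbb D_q$, split the conjugated operator minus $\mu$ along $\sin(q\pi x)\,\mathbb C^2$ and its orthogonal complement. The block on the complement has an inverse of norm at most $1$. The Schur complement is

$$\pi^2q^2-\mu+\beta\begin{bmatrix}0&-c_q\\1&0\end{bmatrix}+O(\beta^2).$$

Without the remainder, this matrix is singular at the centre of $\mathbb D_q$, and its inverse has norm at most $C\beta^{-3/2}$ on the boundary. By Lemma 4.3, $\mathcal G_V$ has an eigenvalue in $\mathbb D_q$. Undoing the conjugation, its resolvent is bounded by $C\beta^{-5/2}$ on $\partial\mathbb D_q$.

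For $n\ge(\omega\tau)^C$, Lemma 4.4 gives eigenvalues $\nu_q\in\mathbb D_q$ of $G_\chi^{(1)}$. The imaginary parts of the centres differ by at least $c\tau^{-10}$, and the radii are $\tau^{-21/2}$. So Lemma 4.5 applies with $X=10\tau^2$, for all $\tau$ from some absolute constant $\tau_0$ on. Apply it at $\mu_0=0$ to the polynomial of Lemma 3.2 divided by $\tau\psi$, where $\psi>\psi_{\lfloor\tau n/2\rfloor}(G_\chi)$ is arbitrary. We obtain

$$\psi_{\lfloor\tau n/2\rfloor}(G_\chi)\ge e^{-C_1\tau^2} \tag{5.1}$$

with an absolute constant $C_1\ge1$.

Choose $\tau=\lfloor\sqrt{\log(1/\eta)/(2C_1)}\rfloor$. If $\tau\ge\tau_0$, the right side of (5.1) exceeds $\eta$, and the claim follows. Otherwise $\log(1/\eta)$ is bounded. In that case (5.1) with $\tau=\tau_0$ and Lemma 3.1 give $m(G_\chi,\eta)\ge m(G_\chi,1/2)\ge cn$. ∎

### 5.2. Example 2

An interval on which $V$ has the constant value $v$ carries eigenvalues near $\pm iv$. We use many values of $v$ to place eigenvalues close to a long segment of the imaginary axis.

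Let $\omega$ be large, $K=\log\omega$ and $\varepsilon=K^{-3}$. Put $V_j=K^{14}(1+\varepsilon)^j$, and let $J$ be the largest index with $V_J\le10^{-4}\omega$. Divide $(0,1)$ into $2J+3$ intervals of equal length $\ell\asymp K^{-4}$. On these, let $V$ take the successive values

$$\omega,\ V_0,\ \omega,\ V_1,\ \dots,\ \omega,\ V_J,\ \omega.$$

Put $Q_j=\lfloor\ell\sqrt{\varepsilon V_j}/20\rfloor$, and note that

$$\ell\sqrt{\varepsilon V_j}\ge cK^{3/2}. \tag{5.2}$$

**Lemma 5.1.** For sufficiently large $\omega$ and $n\ge\omega^C$, the matrix $G_\chi^{(1)}$ has eigenvalues $\nu_{jq}$, for $0\le j\le J$ and $1\le q\le Q_j$, with

$$|\nu_{jq}-iV_j|\le\varepsilon V_j/4,\qquad|\operatorname{Im}(\nu_{jq}-\nu_{jq'})|\ge1/\omega\quad(q\ne q').$$

*Proof.* Fix $j$ and write $v=V_j$. Let $\mathcal I$ be the interval where $V=v$, and let $x_0$ be its midpoint. We consider $\mu=iv+\xi^2$ with $|\xi|\le\sqrt{\varepsilon v}/2$.

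*Step 1: the matching system.* Eliminating $y=p''+\mu p$ turns the eigenvalue problem for $\mathcal G_V$ into

$$(d^2/dx^2+\mu)^2p+V^2p=0.$$

Here $p,p',p'',p'''$ are continuous, and $p=p''=0$ at $0$ and $1$.

On each interval, the characteristic exponents satisfy $s^2=i(\pm V-v)-\xi^2$. On $\mathcal I$ the upper sign gives $s=\pm i\xi$. In all other cases $|\pm V-v|\ge\varepsilon v/2\ge2|\xi|^2$. The principal root $s$ is then holomorphic in $\mu$, with $\operatorname{Re}s\ge\sqrt{\varepsilon v}/4$. By (5.2),

$$|e^{-s\ell}|\le e^{-cK^{3/2}}, \tag{5.3}$$

which is smaller than any fixed power of $1/\omega$ when $\omega$ is large.

On an interval $(a,b)$, take $e^{-s(x-a)}$ and $e^{-s(b-x)}$ as basis functions for each such root. On $\mathcal I$, complete the basis by $\cos\xi(x-x_0)$ and $\sin\xi(x-x_0)$. The continuity and boundary conditions form a square matrix $M$. For $\xi\ne0$, it is singular exactly when $\mu$ is an eigenvalue.

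Let $M_0$ arise from $M$ by replacing every factor (5.3) by zero. Up to permutations, $M_0$ is block diagonal, with three kinds of blocks.

* Each endpoint of $(0,1)$ gives a $2\times2$ block with determinant $\pm2i\omega$.
* Each junction that is not an end of $\mathcal I$ gives a $4\times4$ Vandermonde block, up to signs. Its nodes are at least $1/\omega$ apart. Indeed, the squares of the two roots on one side differ by $2iV$, and all roots satisfy $1\le\operatorname{Re}s\le|s|\le2\sqrt\omega$.
* The two ends of $\mathcal I$ give an $8\times8$ block.

Since $V=\omega$ on both sides of $\mathcal I$, the last block splits into an even and an odd $4\times4$ block. Put

$$s_0=\sqrt{-2iv-\xi^2},\qquad s_\pm=\sqrt{-\mu\pm i\omega},\qquad\Xi(s)=(s-s_0)(s+s_+)(s+s_-).$$

At the right end of $\mathcal I$, the three decaying functions contribute, up to signs, the columns $(1,s,s^2,s^3)^T$ with $s=s_0,-s_+,-s_-$. Let $D$ be the Vandermonde determinant of these three numbers. Up to nonzero absolute constants, the even and odd determinants are

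$$D\big(\Xi(i\xi)e^{i\xi\ell/2}\pm\Xi(-i\xi)e^{-i\xi\ell/2}\big).$$

Their product is $2iD^2\,\Xi(i\xi)\,\Xi(-i\xi)\sin\Theta(\xi)$, where

$$\Theta(\xi)=\xi\ell-2\arctan\frac\xi{s_0}+2\arctan\frac\xi{s_+}+2\arctan\frac\xi{s_-}.$$

The factor in front of the sine has modulus at least $1$.

*Step 2: the roots.* We have $2/s_0=(1+i+O(\varepsilon))/\sqrt v$ and $|s_\pm|\ge99\sqrt v$. Differentiation gives

$$\Theta'(\xi)=\ell-\frac2{s_0}+\frac2{s_+}+\frac2{s_-}=\ell-\frac{1+i+\kappa(\xi)}{\sqrt v},\qquad|\kappa(\xi)|\le\frac1{10}.$$

In particular, $\Theta'=\ell(1+o(1))$ uniformly as $\omega\to\infty$. Since $\Theta(0)=0$, the function $\Theta$ has an inverse $\xi(t)$ on $|t|\le\ell\sqrt{\varepsilon v}/4$. For real $t>0$ in this range, $\xi'=1/\Theta'$ gives

$$\operatorname{Re}\xi'\asymp\frac1\ell,\qquad\operatorname{Im}\xi'\asymp\frac1{\ell^2\sqrt v},\qquad\frac d{dt}\operatorname{Im}(\xi^2)\asymp\frac t{\ell^3\sqrt v}.$$

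The last quantity is at least $c\,\omega^{-1/2}$ for $t\ge\pi$. So the points $\mu_q=iv+\xi(\pi q)^2$, $1\le q\le Q_j$, have imaginary parts at least $3/\omega$ apart. They also satisfy $|\mu_q-iv|\le\varepsilon v/30$.

Let $\mathbb D_q$ be the disc of radius $1/\omega$ about $\mu_q$. On this disc, $\xi$ is a holomorphic function of $\mu$, with $1\le|\xi|\le\sqrt\omega$ and $\ell|\operatorname{Im}\xi|\le C$. Hence all entries of $M_0$ are at most $\omega^C$ in modulus.

The matrix $M_0$ is singular at $\mu_q$. On $\partial\mathbb D_q$ we have $\omega^{-2}\le|\Theta-\pi q|\le1$, so Cramer's rule, applied to each block, gives $\|M_0^{-1}\|\le\omega^C$. By (5.3), $\|M-M_0\|\le\omega^Ce^{-cK^{3/2}}$. Lemma 4.3 now shows that $\mathcal G_V$ has an eigenvalue in $\mathbb D_q$, and that $\|M^{-1}\|\le\omega^C$ on $\partial\mathbb D_q$.

*Step 3: passage to the grid.* Let $\mu\in\partial\mathbb D_q$, and consider $(\mathcal G_V-\mu)(y,p)=(g_1,g_2)$. On each interval, the functions $u_\pm=y\pm iVp$ must satisfy

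$$-u_\pm''+s^2u_\pm=g_1\pm iVg_2,\qquad s^2=-\mu\pm iV.$$

Convolution over that interval with $e^{-s|x|}/(2s)$ gives a particular solution, where $s=i\xi$ in the exceptional case. For this solution, $y,y',p,p'$ are bounded by $\omega^C\|g\|_{L^2}$. Its jumps and boundary values are removed by adding homogeneous solutions, whose coefficients are obtained from $M^{-1}$. Thus $\|(\mathcal G_V-\mu)^{-1}\|\le\omega^C$.

Lemma 4.4 with $X=\omega$ gives the required eigenvalues $\nu_{jq}\in\mathbb D_q$. ∎

**Theorem 5.2** (control cost). Let $\alpha\in(0,1]$ and $n\ge C\alpha^{-C}$. There is a stripe pattern such that, in every norm,

$$m(G_\chi,1/2)\ge c\,\frac{n\,\alpha^{-1/4}}{\log^{16}(2/\alpha)}.$$

*Proof.* For bounded $\omega$, this follows from Theorem 5.1. For large $\omega$, use the pattern of Example 2. Put $\tau=\lfloor c_0\sqrt\omega K^{-15}\rfloor$ and $m=\lfloor\tau n/2\rfloor$, with a small absolute constant $c_0$.

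Suppose that $\psi_m(G_\chi)<\omega^{-4}$. Since $\sum_jQ_j\le\sqrt\omega$, multiplying the polynomial of Lemma 3.2 by $\omega^2$ gives a real polynomial $P$ of degree at most $m$ with

$$P(0)=\omega^2,\qquad|P(\nu_{jq}+\lambda_l)|\le\lambda_l/\omega\quad\text{for all }j,q,l. \tag{5.4}$$

We verify the two conditions of Lemma 4.6.

(i) We have $Q_J\asymp K^{-11/2}\sqrt\omega$, so $Q_J\ge\tau$. Apply Lemma 4.5 to $\nu_{J1},\dots,\nu_{J\tau}$ with $X=\omega$. If $c_0$ is small enough, it gives $\log|P|\le C\tau\sqrt\omega\le\omega K^{-15}$ on $|\mu|\le\omega$.

(ii) Given $t\in[K^{14},10^{-4}\omega]$, choose $j\le J$ with $V_j\le t<(1+\varepsilon)V_j$. Consider the points $\nu_{jq}+\lambda_l$ with $q\le Q_j$ and $l\le\sqrt{\varepsilon V_j}/5$. For these, $\lambda_l\le\varepsilon V_j/2$. Hence they lie within $2\varepsilon t$ of $it$, and (5.4) gives $|P|\le1$ there. By Lemma 5.1 and (2.1), their mutual distances are at least $1/\omega$. Their number is at least $c\ell\varepsilon t\ge K^{-8}t$.

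Lemma 4.6 gives $|P(0)|\le\omega$, which contradicts (5.4). Thus $\psi_m(G_\chi)\ge e^{-4K}$, and Lemma 3.1 yields
$$m(G_\chi,1/2)\ge\frac m{12K}\ge c\,n\sqrt\omega\,K^{-16}.\qquad∎$$

### 5.3. Consequences for the Newton method

**Theorem 5.3** (total work). Let $\alpha\in(0,1]$, $\eta\in(0,1/2]$ and $n\ge C(\alpha^{-1}+\log(1/\eta))^C$, and fix a norm. There are a discrete problem with $S=0$ and a starting point $z_0$ such that every run of Algorithm 1 needs at least (1.3) Krylov steps in total to reach $\|F(z_k)\|\le\eta\|F(z_0)\|$. One may require either that $u_a=-1$ and $u_b=1$, or that $z_0=0$.

*Proof.* Of the patterns in Theorems 5.1 and 5.2, take the one with the larger bound. Then $m_*=m(G_\chi,\eta)$ is at least (1.3). By Definition 3.1, there is $r$ with $\|P(G_\chi)r\|>\eta\|r\|$ for all $P\in\mathcal P_{m_*-1}$.

Put $z_0=(0,p_0)$, and choose $p_0$ and the bounds in one of two ways:

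* $u_a=-1$, $u_b=1$, and $p_0=2\alpha(1-\chi)$ at each node;
* $p_0=0$, with $(u_a,u_b)=(-1,1)$ where $\chi=1$ and $(u_a,u_b)=(1,2)$ elsewhere.

In both cases, $F$ is affine with $G(z)=G_\chi$ on the region $\|p-p_0\|_\infty<\alpha$. Choose $f$ and $y_d$ so that $F(z_0)=tr$, where $t>0$.

The two components of $F$ satisfy $AF_2-F_1=A^2p+\Phi(p/\alpha)+\text{const}$. Since $\Phi$ is monotone and $A^2\ge I$,

$$\|p-p_0\|_2\le(1+\|A\|_2)\,\|F(z)-F(z_0)\|_2.$$

For small $t$, every $z$ with $\|F(z)\|\le\|F(z_0)\|$ therefore lies in the affine region. This includes all iterates, so $F(z_{k+1})=F(z_k)+\delta_kG_\chi d_k$. By induction, $F(z_k)=tP_k(G_\chi)r$ for some $P_k\in\mathcal P_{m_0+\dots+m_{k-1}}$. The required reduction forces $m_0+\dots+m_{k-1}\ge m_*$. ∎

**Remark 5.1.** The theorems bear on the comparison in [1, Remark 3.1] as follows.

*(Computational complexity.)* A GMRES step costs at least $cn^2$ operations. On the grids of Theorem 5.2, halving the residual can therefore cost $cn^3\alpha^{-1/4}/\log^{16}(2/\alpha)$ operations. For $S=0$, eliminating $y$ leaves the positive definite thirteen-point matrix $A^2+\chi/\alpha$. Nested dissection [17] solves this system in $O(n^3)$ operations, independently of $\alpha$ and $\chi$.

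*(Storage complexity.)* In the same example, unrestarted GMRES stores at least $cn^3\alpha^{-1/4}/\log^{16}(2/\alpha)$ numbers. Nested dissection stores $O(n^2\log n)$.

*(Inexactness.)* On these grids and for $S=0$, Theorems 4.1 and 5.2 show that the worst-case step counts for $\eta=1/2$ and for $\eta=e^{-1/\sqrt\alpha}$ differ by a factor of at most $C\log^{16}(2/\alpha)$.

## 6. Conclusion

For bounded nonnegative reaction coefficients, $\eta\le1/2$ and polynomially fine grids, the worst-case number of unpreconditioned GMRES steps has order $n(\alpha^{-1/4}+\sqrt{\log(1/\eta)})$, up to a power of $\log(2/\alpha)$. Within Algorithm 1, no choice of forcing terms, restarts, step sizes or norm avoids the lower bound. An improvement beyond it requires a different kind of inner solver, for example a preconditioned one.

The examples use finely striped active sets and data that depend on the grid, so they do not describe a typical run. Their dependence on $\alpha$ is an asymptotic effect. The exponent $16$ has not been optimized, and we do not know whether a logarithmic factor is needed.
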